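# Classical chaos and random-matrix entanglement in excited states of trapped Fermi gases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ free fermions in a fixed hard-wall trap in dimension $d\ge2$. We assume that the billiard flow is weakly mixing and that the levels obey the two-term Weyl law. We prove that the Rényi entanglement entropies of typical Slater eigenstates, measured from their ground-state values, are given to leading order by random matrix theory. This holds at all temperatures much larger than the Thouless energy and at most of the order of the Fermi energy, with no average over Hamiltonians. At temperatures proportional to the Thouless energy we determine the crossover function exactly in terms of the classical flow. The same flow gives the entropy carried by finitely many particles and holes, for levels outside a set of density zero.

## I. Introduction

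The entanglement of a free Fermi gas is encoded in the overlaps of its occupied orbitals on the subsystem, and for ground states this has led to a detailed theory. Calabrese, Le Doussal and Majumdar [1] used the Gaussian unitary ensemble to obtain the Rényi entropies of a harmonically trapped gas, from the centre of the trap to its edge. The leading ground-state asymptotics has been proved in every dimension for the homogeneous gas [2] and, recently, for smooth traps [3]. Ref. [1] ends by asking whether random matrices also give quantitative predictions for the *excited* states of a trapped gas.

For these states much less is known. Low-lying excitations in one dimension are described by conformal field theory [4]. Typical highly excited states obey a volume law, with the thermal coefficient when the subsystem is a vanishing fraction of the system [5]. For a finite fraction the coefficient is no longer thermal [6]. It is known when the one-particle eigenvectors are Haar distributed [7,8], and Łydżba, Rigol and Vidmar proposed that the same value holds for chaotic quadratic Hamiltonians in general [9]. This has been tested numerically, also on lattice billiards [10]. To our knowledge it has not been proved for any classically chaotic Hamiltonian without disorder. The closest theorems concern random submatrices of a fixed $M\times M$ projection with off-diagonal entries of size $M^{-1/2+o(1)}$ [11]. They do not apply to a trap, whose overlap matrix is concentrated in a narrow band.

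In this paper we prove the continuum form of this prediction and find where it stops being valid. We consider hard-wall traps with a weakly mixing billiard flow and the two-term Weyl law. Let $f$ be the volume fraction of the subsystem, and let $\Delta S_q$ be the excess of the Rényi entropy over its ground-state value. For temperatures $T$ well above the Thouless energy and at most of the order of the Fermi energy, all but an exponentially small fraction of the Slater eigenstates in the energy shell satisfy

$$\Delta S_q\simeq\sum_k s_q(n_k,f).$$

Here $n_k$ is the Fermi factor and $s_q$ is the entropy density of the Jacobi ensemble (Theorem 1). When $T$ is proportional to the Thouless energy, the random matrix coefficient is replaced by a function of the classical dynamics (Theorem 2). A related function gives the entropy of a few particles and holes (Theorem 3). No assumption is made on level statistics or on Gaussian behaviour of the eigenfunctions.

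The paper is organised as follows. In Sec. II we define the model and relate its overlap matrix to the classical flow and to random matrices. In Sec. III we compute the entropies in the three regimes. Sec. IV contains conclusions and open problems. The semiclassical argument is given in Appendix A.

## II. Free fermion gases in a chaotic trap

We set $\hbar$ and the mass to one. The trap $\Omega$ is a bounded connected domain in $\mathbb R^d$ or in a flat torus, with $d\ge2$. Its boundary is piecewise smooth in the sense of Ref. [12]. Let $K=\sqrt{-\Delta}$ with Dirichlet conditions. Let $\phi_k$ be any orthonormal eigenbasis, with momenta $p_1\le p_2\le\dots$ and energies $E_k=p_k^2/2$.

The subsystem is a fixed set $A\subset\Omega$ with boundary of measure zero and $f=|A|/|\Omega|\in(0,1)$. Multiplication by its indicator $I_A$ is a projection $\mathbb A$, whose entries form the overlap matrix

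$$\mathbb A_{kl}=\int_A\phi_k^*\,\phi_l\,dx .$$

A finite set $\mathcal S$ of levels defines a Slater eigenstate. Let $\mathbb A_{\mathcal S}$ be the corresponding principal submatrix, and let $\mathcal N_{\mathcal S}(x)$ count its eigenvalues larger than $x$. For any fixed $q>0$ the Rényi entropy is [1,13]

$$S_q(\mathcal S)=\operatorname{Tr}e_q(\mathbb A_{\mathcal S})=\int_0^1e_q'(x)\,\mathcal N_{\mathcal S}(x)\,dx,\qquad e_q(x)=\frac{\ln[x^q+(1-x)^q]}{1-q},\tag{1}$$

with $e_1(x)=-x\ln x-(1-x)\ln(1-x)$. The ground state is $\mathcal S_0=\{1,\dots,N\}$. We write $p_F=p_N$, $E_F=E_N$ and $\Delta S_q=S_q(\mathcal S)-S_q(\mathcal S_0)$. The projection on the occupied levels is $P_{\mathcal S}$, and $P=P_{\mathcal S_0}$.

The following lemma allows us to subtract the Fermi sea without computing its entropy.

**Lemma 1.** (i) Adding or removing one level changes $\mathcal N_{\mathcal S}$ by at most one and $S_q$ by at most $\ln2$.

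(ii) Let $\mathcal S,\mathcal S'$ be disjoint, with $|\mathcal S'|\le M$ and $\sum_{k\in\mathcal S',\,l\in\mathcal S}|\mathbb A_{kl}|^2\le\epsilon^2M$. Then

$$|S_q(\mathcal S\cup\mathcal S')-S_q(\mathcal S)-S_q(\mathcal S')|\le M\,w_q(\epsilon),$$

where $w_q$ does not depend on the sets and $w_q(\epsilon)\to0$ as $\epsilon\to0$.

*Proof.* By interlacing, adding a level raises $\mathcal N_{\mathcal S}$ by $0$ or $1$. The positive and negative parts of $e_q'$ both have integral $\ln 2$, which gives (i).

For (ii), both $\mathcal N_{\mathcal S\cup\mathcal S'}$ and $\mathcal N_{\mathcal S}+\mathcal N_{\mathcal S'}$ lie between $\mathcal N_{\mathcal S}$ and $\mathcal N_{\mathcal S}+M$. By Lidskii's inequality their $L^1$ distance is at most the trace norm of the off-diagonal part, which is at most $2\epsilon M$. We may therefore take $w_q(\epsilon)=\sup_{|J|\le2\epsilon}\int_J|e_q'|$. ∎

### A. The connection with the classical flow

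Let $\Phi^t$ be the unit-speed billiard flow on $\Sigma=\Omega\times S^{d-1}$, with the normalized Liouville measure. Its generator $L$ is the self-adjoint operator on $L^2(\Sigma)$ defined by $e^{itL}g=g\circ\Phi^t$. We write $a$ for the function $I_A$ on $\Sigma$ and also for multiplication by it. Throughout the paper we make two assumptions.

**(H1)** The flow is weakly mixing: the only eigenfunctions of $L$ are the constants.

**(H2)** $\#\{k:p_k\le p\}=c_0p^d+c_1p^{d-1}+o(p^{d-1})$, where $c_0$ is Weyl's constant.

Assumption (H1) holds for Sinai billiards and for the Bunimovich stadium [14]. It implies that periodic orbits have measure zero. Under this condition (H2) is a theorem of Ivrii for smooth boundaries, extended to piecewise smooth ones by Vasil'ev [15]. With $\varrho(p)=dc_0p^{d-1}$, (H2) implies that a momentum window $(p,p+w]$ of fixed width contains $\varrho(p)(w+o(1))$ levels.

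Let $k\to\infty$ along a sequence. Consider a bounded function $g$ that is continuous except at finitely many nonzero points. We say that a uniformly bounded sequence of diagonal matrices $Z$ has *profile* $g$ if $Z_{ll}-g(p_l-p_k)\to0$, uniformly for $p_l-p_k$ in any compact set of continuity points.

**Proposition 1.** There is a set $\mathcal G$ of "good" levels, missing only $o(\varrho(p))$ of those in $(p,p+1]$, with the following property. Let $k\to\infty$ in $\mathcal G$. Let $Y$ be a product of a fixed number of factors, each either $\mathbb A$ or a diagonal matrix with a profile. Let $y$ be the operator obtained by replacing $\mathbb A$ with $a$, and each matrix of profile $g$ with $g(L)$. Then

$$Y_{kk}\to\langle1,y1\rangle,\qquad \sup_{l\ne k}|Y_{lk}|\to0 .\tag{2}$$

The proof is in Appendix A. It builds on quantum ergodicity for billiards [12,16] and on Zelditch's relation between weak mixing and off-diagonal matrix elements [17]. In particular, for good $k\to\infty$ and any $R\to\infty$,

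$$\mathbb A_{kk}\to f,\qquad\sup_{l\ne k}|\mathbb A_{lk}|\to0,\qquad\sum_{l:\,|p_l-p_k|>R}|\mathbb A_{lk}|^2\to0 .\tag{3}$$

These limits hold along arbitrary sequences, so they are uniform over large good $k$.

### B. Typical eigenstates

As the trap is fixed, the Thouless energy (the inverse time of flight) is of order $p_F$. We consider temperatures in the range

$$c\,p_F\le T\le C E_F .\tag{4}$$

Here and below $c$ and $C$ denote positive constants independent of $N$. The number of thermally active levels is of order

$$N_T=\varrho(p_F)\,T/p_F .$$

Let $n_k=(1+e^{(E_k-\mu)/T})^{-1}$, with $\mu$ fixed by $\sum_kn_k=N$. The *energy shell* consists of the sets $\mathcal S$ with

$$|\mathcal S|=N,\qquad\Big|\sum_{k\in\mathcal S}E_k-\sum_kn_kE_k\Big|\le N_T^{2/3}\,T .$$

We say that *typical eigenstates have* $\Delta S_q\simeq Z$ if the following holds. For every $\epsilon>0$ there is $c>0$ such that, for large $N$, the fraction of the shell with $|\Delta S_q-Z|>\epsilon N_T$ is at most $e^{-cN_T}$.

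By (H2), each of the intervals $[E_F-T,E_F)$ and $(E_F,E_F+T]$ contains at least $cN_T$ levels. Moreover,

$$\#\{k:|E_k-E_F-jT|\le T\}\le C(1+|j|)^dN_T\qquad(j\in\mathbb Z).\tag{5}$$

The condition on $\mu$ reads $\sum_{k>N}n_k=\sum_{k\le N}(1-n_k)$. If $|\mu-E_F|=yT$ with $y\ge1$, one side is at least $cN_T$ and the other at most $Ce^{-y}N_T$. Hence $|\mu-E_F|\le CT$. When $T\ll E_F$, the numbers $(E_k-E_F)/T$ are asymptotically equidistributed with density $N_T$, and the same condition gives $\mu=E_F+o(T)$.

From now on $\mathbb E$ is the average over independent occupation numbers $\xi_k\in\{0,1\}$ with means $n_k$, and $\mathcal S=\{k:\xi_k=1\}$.

**Lemma 2.** In the range (4), if $\mathbb E\,\Delta S_q=Z+o(N_T)$, then typical eigenstates have $\Delta S_q\simeq Z$.

*Proof.* We have $\sum_kn_k(1-n_k)\asymp N_T$. Reveal the $\xi_k$ one at a time. By Lemma 1(i), the martingale increments of $S_q$ are bounded by one and have conditional variance at most $n_k(1-n_k)$. By Freedman's inequality [18], a deviation of $\epsilon N_T/2$ from the mean has probability at most $2e^{-cN_T}$.

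The local limit theorem for sums of Bernoulli variables gives $\mathbb P(|\mathcal S|=N)\ge cN_T^{-1/2}$. By (5), the sum $\sum_k(\xi_k-n_k)(E_k-\mu)/T$ has fourth moment $O(N_T^2)$. It therefore exceeds $N_T^{2/3}$ in modulus with probability $O(N_T^{-2/3})$. So the shell has probability at least $cN_T^{-1/2}$. The probabilities of two of its states differ by a factor at most $\exp(2N_T^{2/3})$, and the claim follows. ∎

### C. The connection with random matrix theory

Take two independent Haar-distributed projections of ranks $nM$ and $fM$ in dimension $M$. As $M\to\infty$ they become free, and the spectrum of their product follows Wachter's law [19]. Its atoms at $0$ and $1$ carry no entropy, and the entropy per level is

$$s_q(n,f)=\int_{x_-}^{x_+}e_q(x)\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x(1-x)}\,dx,\qquad x_\pm=\Big(\sqrt{n(1-f)}\pm\sqrt{f(1-n)}\Big)^2 .\tag{6}$$

Eq. (3) gives no rate of decay for the entries of $\mathbb A$. The next lemma shows that none is needed.

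**Lemma 3.** Let $X$ be an $M\times M$ matrix with $\|X\|\le1$ and $|X_{kl}|\le\epsilon$ for all $k,l$. Let $D$ be diagonal with entries $c_k(\xi_k-n_k)$, where $|c_k|\le1$ and $\eta\le n_k\le1-\eta$. Then, for every $r\ge1$,

$$|\mathbb E\operatorname{Tr}(DX)^r|\le C(r,\eta)\,\epsilon M .$$

*Proof.* Put $Y_r=X(DX)^{r-1}$, and let $\|\cdot\|_2$ be the mean-square norm. It suffices to show that $\|(Y_r)_{kl}\|_2\le C\epsilon$ for all $k,l$. We use induction on $r$, the case $r=1$ being the hypothesis. Note that $\|Y_b\|\le1$, so $\sum_j\|(Y_b)_{jl}\|_2^2\le1$ for every $b$.

Let $\partial_j$ be the difference between the values at $\xi_j=1$ and $\xi_j=0$. Let a prime mean that $\xi_j$ has been flipped. Then

$$Y_r'-Y_r=\sum_{b=1}^{r-1}Y_b'(D'-D)Y_{r-b}.$$

Flipping one variable changes the law by a density bounded in terms of $\eta$. By hypercontractivity, the $L^4$ norm of a polynomial of degree less than $r$ in the $\xi_k$ is at most $C(r,\eta)$ times its $L^2$ norm [20]. Hence

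$$\|\partial_j(Y_r)_{kl}\|_2\le C\sum_{b=1}^{r-1}\|(Y_b)_{kj}\|_2\,\|(Y_{r-b})_{jl}\|_2\le C\epsilon\sum_{b=1}^{r-1}\|(Y_b)_{jl}\|_2 .\tag{7}$$

Squaring and summing over $j$, the Efron–Stein inequality gives $\operatorname{Var}(Y_r)_{kl}\le C\epsilon^2$. For the mean,

$$\mathbb E(Y_r)_{kl}=\sum_jX_{kj}\,c_j\,n_j(1-n_j)\,\mathbb E\,\partial_j(Y_{r-1})_{jl}.$$

Apply (7) to $Y_{r-1}$ and then the Cauchy–Schwarz inequality in $j$. Since $\sum_j|X_{kj}|^2\le1$, the mean is at most $C\epsilon$ in modulus. ∎

## III. Entanglement entropy of the excited states

### A. Random matrix regime: $p_F\ll T\lesssim E_F$

**Theorem 1.** Assume (H1) and (H2), and fix $q>0$. Let $N\to\infty$ with $T/p_F\to\infty$ and $T\le CE_F$. Then typical eigenstates have

$$\Delta S_q\simeq\sum_ks_q(n_k,f),\tag{8}$$

and the right-hand side is of order $N_T$. If also $T/E_F\to0$, then

$$\Delta S_q\simeq\sigma_q(f)\,N_T,\qquad\sigma_q(f)=\int_0^1\frac{s_q(n,f)}{n(1-n)}\,dn .\tag{9}$$

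*Proof. Step 1: one block of levels.* Let $W$ consist of $M$ consecutive levels, with largest momentum $p_{\max}$, and suppose that $M/p_{\max}^{d-1}\to\infty$. Choose $R\to\infty$ with $Rp_{\max}^{d-1}=o(M)$. Let $W'$ consist of the good levels of $W$ whose momentum is farther than $R$ from both ends of $W$. Then $|W\setminus W'|=o(M)$. Every row of $\mathbb A$ has norm at most one, so (3) gives

$$\sum_{k\in W,\,l\notin W}|\mathbb A_{kl}|^2=o(M),\qquad\operatorname{Tr}(\mathbb A_{W'}-\mathbb A_{W'}^2)=o(M).\tag{10}$$

It also shows that the entries of $X=\mathbb A_{W'}-f$ tend uniformly to zero.

Occupy the levels of $W$ independently with a fixed probability $n\in(0,1)$. Put $Q=\operatorname{diag}(\xi_k)_{k\in W'}$ and $D=Q-n$. Then

$$D^2=(1-2n)D+n(1-n),\qquad X^2=(1-2f)X+f(1-f)+\mathcal R ,$$

where $\mathcal R$ has trace norm $o(M)$ by (10). Let $\operatorname{tr}$ be the normalized trace. As in Ref. [11], these relations reduce $\mathbb E\operatorname{tr}(Q\mathbb A_{W'})^j$ to a constant plus a linear combination of $\mathbb E\operatorname{tr}D$, $\operatorname{tr}X$ and $\mathbb E\operatorname{tr}(DX)^r$, up to $o(1)$.

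The first of these terms vanishes, and the others tend to zero by (3) and Lemma 3. For two free projections they all vanish exactly, so the constant is the $j$th moment of Wachter's law. We now approximate $e_q$ uniformly by polynomials and restore the levels of $W\setminus W'$ by Lemma 1(i). This gives

$$\mathbb E\,S_q(\mathcal S\cap W)=M\,[s_q(n,f)+o(1)] .\tag{11}$$

By Lemma 1(i), the left-hand side divided by $M$ is $(\ln2)$-Lipschitz in $n$. Hence so is $s_q$, and (11) is uniform for $n\in[0,1]$. In particular $S_q(W)=o(M)$.

*Step 2: joining the blocks.* Fix a small $\eta>0$ and let $M=\lfloor\eta N_T\rfloor$. Consider the blocks

$$W_j=\{N+(j-1)M+1,\dots,N+jM\},\qquad -J<j\le J,$$

keeping those that consist of positive integers. Let $B$ be the set of levels below them. Step 1 applies to each block, because $p_F^{d-1}\ll N_T\le CN$.

Define $n_k'=1$ on $B$ and $n_k'=0$ above the blocks. Inside each block, let $n_k'$ be the value of $n_k$ at its first level. Since $n_k$ is monotone, the blocks contribute at most $M$ to $\sum_k|n_k-n_k'|$. By (5), we can choose $J=J(\eta)$ so that the other levels contribute at most $\eta N_T+M$. The extra $M$ covers the case in which a block was discarded, for then $|B|<M$.

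Let $\mathcal S'$ have independent occupations with means $n_k'$. It can be coupled to $\mathcal S$ so that $\mathbb E|\mathcal S\triangle\mathcal S'|\le3\eta N_T$. Add the blocks to $B$ one at a time and use Lemma 1(ii) with (10). Uniformly in the occupations,

$$S_q(\mathcal S')=S_q(B)+\sum_jS_q(\mathcal S'\cap W_j)+o(N_T),$$

$$S_q(\mathcal S_0)=S_q(B)+\sum_{j\le0}S_q(W_j)+o(N_T)=S_q(B)+o(N_T).$$

The term $S_q(B)$ cancels in the difference. By (11) and the Lipschitz bounds,

$$\mathbb E\,\Delta S_q=\sum_ks_q(n_k,f)+O(\eta N_T)+o(N_T).$$

Letting $\eta\to0$ and applying Lemma 2 proves (8).

Finally, $0<s_q(n,f)\le(\ln2)\min(n,1-n)$ for $0<n<1$. The level counts of Sec. II B then show that the sum is of order $N_T$. For $T\ll E_F$ they turn it into the integral (9). ∎

Step 1 with $W=\mathcal S_0$ gives $S_q(\mathcal S_0)=o(N)$. For $T\asymp E_F$, Eq. (8) is therefore the volume law of $S_q$ itself.

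For the von Neumann entropy the coefficient in (9) has a closed form. One has $s_1(n,f)=fe_1(n)-f-(1-f)\ln(1-f)$ for $f\le n\le1/2$ [8]. The function $s_1$ is invariant under $n\leftrightarrow f$ and under $n\to1-n$. Integrating over $n$ gives

$$\sigma_1(f)=\frac{\pi^2}{3}-2e_1(f)-2f\operatorname{Li}_2(f)-2(1-f)\operatorname{Li}_2(1-f).\tag{12}$$

As $f\to0$ this reduces to the thermal value $\pi^2f/3$. For an equal bipartition $\sigma_1=0.739\ldots$, less than half of the thermal value $\pi^2/6$. Neither the shape of the trap nor that of the subsystem enters.

### B. Crossover regime: $T\sim p_F$

Now let $T/p_F\to\theta\in(0,\infty)$, and put

$$n(\omega)=\frac1{1+e^{\omega/\theta}},\qquad n_0(\omega)=\mathbf 1(\omega<0).$$

Fix a complex $\lambda$ with $|\lambda|\ge20$. For a Borel function $u$ with $|u|\le2$, define

$$\gamma[u](\omega)=\big\langle a,\big(\lambda-a\,u(L+\omega)\,a\big)^{-1}a\big\rangle .$$

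We have $|\gamma[u]|\le1/18$, and $\gamma$ is $18^{-2}$-Lipschitz in $u$ for the supremum norm. By the contraction principle, the equation

$$u=n+u(1-u)\,\gamma[u]\tag{13}$$

has a unique continuous solution with $|u|\le2$. It has the form of the coherent potential equation for alloys [21], with the classical generator in place of the band Hamiltonian. Writing $\gamma=\gamma[u]$, it is equivalent to either of

$$\frac nu=1-(1-u)\gamma,\qquad\frac{1-n}{1-u}=1+u\gamma .\tag{14}$$

Consequently $|u-n|\le Cn(1-n)$. Define

$$\Lambda(\lambda)=\int\frac{d\omega}{\theta}\left\{n\ln\frac nu+(1-n)\ln\frac{1-n}{1-u}-(u-n_0)\int_0^1\gamma[n_0+\tau(u-n_0)]\,d\tau\right\}.\tag{15}$$

**Theorem 2.** Assume (H1) and (H2), and fix $q>0$. Let $N\to\infty$ with $T/p_F\to\theta\in(0,\infty)$. There is a unique $\zeta_\theta\in L^\infty[0,1]$ such that $\int_0^1\zeta_\theta(x)(x-\lambda)^{-1}dx=\Lambda(\lambda)$ for $|\lambda|\ge20$. Typical eigenstates have

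$$\Delta S_q\simeq\Gamma_q(\theta)\,N_T,\qquad\Gamma_q(\theta)=\int_0^1e_q'(x)\,\zeta_\theta(x)\,dx .\tag{16}$$

Moreover, $\Gamma_q(\theta)\to\sigma_q(f)$ as $\theta\to\infty$, and $\Gamma_q(\theta)\to0$ as $\theta\to0$.

In particular, (9) fails when $T$ is a small fixed multiple of the Thouless energy.

*Proof.* By Sec. II B, $\sum_k|n_k-n(p_k-p_F)|=o(N_T)$. By Lemma 1(i) we may therefore compute averages with $n_k=n(p_k-p_F)$.

For a diagonal trace-class matrix $Z$ with $\|Z\|\le2$, put

$$\Psi(Z)=\operatorname{Tr}\ln(1-\mathbb AZ\mathbb A/\lambda),\qquad G[Z]=\mathbb A(\lambda-\mathbb AZ\mathbb A)^{-1}\mathbb A .$$

Then $d\Psi=-\operatorname{Tr}(G[Z]\,dZ)$, so $\Psi$ is Lipschitz in the trace norm. Also $\Psi(P_{\mathcal S})=\int_0^1\mathcal N_{\mathcal S}(x)(x-\lambda)^{-1}dx$, which is the logarithm of the normalized characteristic polynomial used in Ref. [1]. We compare both $P$ and $P_{\mathcal S}$ with $U=u(K-p_F)$.

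*Step 1: from $P$ to $U$.* We have

$$\Psi(U)-\Psi(P)=-\int_0^1\operatorname{Tr}\big\{(U-P)\,G[P+\tau(U-P)]\big\}\,d\tau .$$

Let $k$ be good, with $p_k-p_F\to\omega\ne0$. Then $U$ and $P$ have profiles $u(\cdot+\omega)$ and $n_0(\cdot+\omega)$. Applying Proposition 1 to the Neumann series gives

$$G[P+\tau(U-P)]_{kk}\to\gamma[n_0+\tau(u-n_0)](\omega).$$

The numbers $p_k-p_F$ are asymptotically equidistributed with density $N_T/\theta$, and $u-n_0$ decays exponentially. Hence $[\Psi(U)-\Psi(P)]/N_T$ converges to the last term of (15).

*Step 2: from $U$ to $P_{\mathcal S}$.* Fix $R$, and let $I$ be the set of good levels with $|p_k-p_F|\le R$. Write $u_k$ and $\gamma_k$ for the values of $u$ and $\gamma$ at $p_k-p_F$. Let $Q$ be diagonal, equal to $\xi_k$ on $I$ and to $u_k$ elsewhere. Since $\mathbb E|\xi_k-u_k|\le Cn_k(1-n_k)$,

$$\mathbb E|\Psi(P_{\mathcal S})-\Psi(Q)|\le(\epsilon_R+o(1))N_T,$$

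where $\epsilon_R\to0$ as $R\to\infty$.

The restriction of $G[U]$ to $I$ can be written as $\operatorname{diag}(\gamma_k)+X$. Here $\|X\|\le1/9$, and the entries of $X$ tend uniformly to zero by Proposition 1. Factoring the determinant,

$$\Psi(Q)-\Psi(U)=\operatorname{Tr}\ln\big(1-(Q-U)G[U]\big)=\sum_{k\in I}\ln\big(1-(\xi_k-u_k)\gamma_k\big)+\operatorname{Tr}\ln(1-tX),\tag{17}$$

where $t$ is diagonal with entries

$$t_k=\frac{\xi_k-u_k}{1-(\xi_k-u_k)\gamma_k}.$$

The branches of the logarithms agree by continuity along the segment from $U$ to $Q$.

Eq. (14) says precisely that $\mathbb E\,t_k=0$. Thus $t_k=c_k(\xi_k-n_k)$ with $|c_k|\le8$. Furthermore $\|tX\|\le2/5$, and the $n_k$ with $k\in I$ are bounded away from $0$ and $1$. Expand the last logarithm in (17) and apply Lemma 3 to $t/8$ and $8X$ in each term. Its mean is then $o(N_T)$.

By (14), the mean of the remaining sum, divided by $N_T$, converges to the first two terms of (15) integrated over $[-R,R]$. Letting $R\to\infty$ and adding Step 1, we obtain

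$$N_T^{-1}\int_0^1\frac{\mathbb E[\mathcal N_{\mathcal S}(x)-\mathcal N_{\mathcal S_0}(x)]}{x-\lambda}\,dx\to\Lambda(\lambda).$$

*Step 3: the entropy.* The functions $\mathbb E[\mathcal N_{\mathcal S}-\mathcal N_{\mathcal S_0}]/N_T$ are bounded by $\mathbb E|\mathcal S\triangle\mathcal S_0|/N_T$, which tends to $2\ln2$. Their Stieltjes transforms converge, so they converge weak-$*$ in $L^\infty$ to a function $\zeta_\theta$, which is determined by $\Lambda$. Since $e_q'\in L^1$, Eq. (1) and Lemma 2 give (16).

*Step 4: the two limits.* Given $\theta_j\to\infty$, set $T=\theta_jp_F$. Choose $N_j$ so large that $T/E_F\le1/j$ and $\mathbb E\Delta S_q/N_T$ is within $1/j$ of $\Gamma_q(\theta_j)$. The proof of Theorem 1 then gives $\Gamma_q(\theta_j)\to\sigma_q(f)$.

For $\theta\to0$, put $\omega=\theta y$ with $y$ fixed. At every $\omega'\neq0$ we have $u(\omega'+\theta y)\to n_0(\omega')$. The kernel of $L$ consists of the constants, so

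$$u(L+\theta y)-\mathbf 1(L<0)-u(\theta y)\,|1\rangle\langle1|\to0\quad\text{strongly}.$$

The same holds with $n_0+\tau(u-n_0)$ in place of $u$. Let $\gamma_0=\langle a,(\lambda-a\mathbf 1(L<0)a)^{-1}a\rangle$. The rank-one resolvent formula and (13) give

$$\gamma=\frac{\gamma_0}{1-u\gamma_0}+o(1),\qquad u=\frac{n}{1-(1-n)\gamma_0}+o(1).$$

The braces in (15) therefore tend to $(n-n_0)\ln(1-\gamma_0)$, which is odd in $y$. They are bounded by $Ce^{-|y|}$, so $\Lambda\to0$. Since $|\zeta_\theta|\le2\ln2$, it follows that $\zeta_\theta\to0$ weak-$*$ and $\Gamma_q\to0$. ∎

The dependence on the dynamics is already visible in the particle number variance, for which $e_q(x)$ is replaced by $x(1-x)$. Let $\kappa$ be the spectral measure of $a-f$ for $L$, that is, the power spectrum of $I_A$ along a classical trajectory. Expanding (15) to order $\lambda^{-2}$ gives

$$\int_0^1(1-2x)\,\zeta_\theta(x)\,dx=\int\frac{|\omega|/\theta}{e^{|\omega|/\theta}-1}\,\kappa(d\omega).$$

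For every finite $\theta$ this is strictly below the random matrix value $f(1-f)$.

### C. Finitely many particles and holes

For $\omega\in[0,\infty]$ consider the following operators on $aL^2(\Sigma)$:

$$C_\omega=a\,\mathbf 1(L<-\omega)\,a,\qquad C'_\omega=C_\omega+|a\rangle\langle a| .$$

Both lie between $0$ and $1$. They describe a Fermi sea of the classical generator, before and after the constant function is added to it. By Krein's theorem [22] there is a spectral shift function $z_\omega:[0,1]\to[0,1]$ such that

$$\operatorname{Tr}[g(C_\omega')-g(C_\omega)]=\int_0^1g'(x)\,z_\omega(x)\,dx$$

for all polynomials $g$. We set $\delta_q(\omega)=\int_0^1e_q'\,z_\omega\,dx$.

**Theorem 3.** Assume (H1) and (H2), and fix $q>0$ and $r\ge1$. As $N\to\infty$, let $k_1,\dots,k_r$ be distinct good levels with $k_i\to\infty$ and $p_{k_i}-p_F\to\omega_i\in[-\infty,\infty]\setminus\{0\}$. For the state $\mathcal S=\mathcal S_0\triangle\{k_1,\dots,k_r\}$,

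$$\Delta S_q\to\sum_{i=1}^r\delta_q(|\omega_i|).\tag{18}$$

The function $\delta_q$ is continuous on $[0,\infty]$, with $\delta_q(0)=0$ and $\delta_q(\infty)=e_q(f)$.

*Proof.* The operator $\mathbb AP_{\mathcal S}\mathbb A$ differs from $\mathbb AP\mathbb A$ by $\sum_i\pm|\mathbb A\phi_{k_i}\rangle\langle\mathbb A\phi_{k_i}|$, with the plus sign for particles. The difference of the traces of their $j$th powers is thus a finite sum of cyclic products of the entries $(\mathbb A(P\mathbb A)^b)_{k_ik_{i'}}$.

Relative to $k_i$, the matrix $P$ has profile $\mathbf 1(\cdot<-\omega_i)$. By Proposition 1, the entries with $i\ne i'$ tend to zero and those with $i=i'$ tend to their classical values. The limit is therefore a sum of one contribution for each $i$.

A particle contributes $\operatorname{Tr}[g(C'_{\omega_i})-g(C_{\omega_i})]$ with $g(x)=x^j$. For a hole, note that complex conjugation maps $L$ to $-L$, and that $L$ has no nonzero eigenvalue. It follows that a hole contributes $\operatorname{Tr}[g(1-C'_{|\omega_i|})-g(1-C_{|\omega_i|})]$.

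The function $\mathcal N_{\mathcal S}-\mathcal N_{\mathcal S_0}$ is bounded by $r$, and we have just shown that its moments converge. It therefore converges weak-$*$ to a sum of terms $z_{\omega_i}(x)$ for particles and $-z_{|\omega_i|}(1-x)$ for holes. Since $e_q'(1-x)=-e_q'(x)$, Eq. (1) gives (18).

The operator $C_\omega$ is strongly continuous in $\omega$, so $z_\omega$ is weak-$*$ continuous and $\delta_q$ is continuous. At $\omega=\infty$ we have $C_\infty=0$ and $z_\infty=\mathbf 1_{[0,f]}$, which gives $\delta_q=e_q(f)$. At $\omega=0$, complex conjugation exchanges $C_0$ with $1-C_0'$. Hence $z_0(x)=z_0(1-x)$ and $\delta_q(0)=0$. ∎

The value $e_q(f)$ is the entropy of one particle shared between $A$ and its complement, as found for excited states of free field theories in Ref. [23]. Theorem 3 shows that in a chaotic trap this value is reached far above the Thouless energy. Far below that scale, the added entropy tends to zero.

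## IV. Conclusions

For weakly mixing hard-wall traps obeying the two-term Weyl law, we have answered the question of Ref. [1] on excited states. Random matrix theory gives the excess entanglement entropy of typical eigenstates from well above the Thouless energy up to the Fermi energy, Eqs. (8) and (12). At the Thouless energy it gives way to the classical expressions (16) and (18).

Several questions remain open. We have no rate of convergence, and we have not treated a growing number of excitations at temperatures $T=o(p_F)$. Both would need information on eigenfunctions at finer energy scales. Integrable systems, including the harmonic trap of Ref. [1], violate (H1) and are not covered. Numerical results for translation-invariant fermions indicate a different volume coefficient in that case [9]. Finally, the trap enters the proofs only through Weyl's law and Proposition 1. We therefore expect an extension to smooth potentials with weakly mixing energy surfaces, using the results of Ref. [24].

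## Appendix A: Proof of Proposition 1

An *interior operator* is a classical pseudodifferential operator $B$ of order zero whose kernel has compact support in $\Omega\times\Omega$. Its principal symbol is a function $b\in C_c^\infty(\Sigma)$. We write $\bar b$ for the Liouville average and $Y(t)=e^{itK}Ye^{-itK}$. We use two standard facts.

*(a) Short-time trace formula.* Let $h$ be a Schwartz function whose Fourier transform is supported in a small enough interval, depending only on the support of the kernel of $B$. Then

$$\sum_kh(p_k-p)B_{kk}=\varrho(p)\Big(\bar b\int h+o(1)\Big).$$

Indeed, by finite propagation speed, $h(K-p)+h(-K-p)$ has the same kernel on that support as in free space.

*(b) Egorov's theorem for billiards* [12,25]. Let $\Sigma_t$ consist of the points whose trajectory between times $0$ and $-t$ has finitely many reflections, all transversal and at smooth boundary points, and ends inside $\Omega$. This set is open and has full measure. If $B$ is microsupported in $\Sigma_t$, then $B(t)$ is an interior operator with symbol $b\circ\Phi^t$, plus a compact operator. The references multiply $B(t)$ on both sides by an interior cutoff. When the cutoff equals one near the end points of the rays, unitarity shows that removing it costs only a compact operator.

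*Step 1: averages over short windows.* Along any sequence $p\to\infty$ we can extract a subsequence on which

$$\varrho(p)^{-1}\sum_kg(p_k-p)B_{kk}\to\int g\,b\,d\mathfrak m$$

for all $g\in C_c(\mathbb R)$ and all interior $B$. Here $\mathfrak m$ is a positive measure on $\mathbb R\times\Sigma$, by the usual construction of microlocal defect measures [16]. By (H2), its marginal on $\mathbb R$ is at most Lebesgue measure, and the convergence extends to Schwartz functions $g$.

In (a) we may take $h$ strictly positive. It follows that $\mathfrak m(J\times\cdot)$ is absolutely continuous on $\Sigma$ for every bounded interval $J$. It is invariant under the flow, by (b) and the identity $B(t)_{kk}=B_{kk}$. By ergodicity, $\mathfrak m$ is the product of a measure $\mathfrak m_0\le d\omega$ with Liouville measure. Using (a) again gives $\int h\,d\mathfrak m_0=\int h\,d\omega$, which forces $\mathfrak m_0=d\omega$. Therefore

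$$\varrho(p)^{-1}\sum_{p<p_k\le p+1}B_{kk}\to\bar b .\tag{A1}$$

*Step 2: products of evolved projections.* Define the seminorm

$$\|Y\|_*^2=\limsup_{p\to\infty}\varrho(p)^{-1}\sum_{p<p_k\le p+1}\|Y\phi_k\|^2 .$$

It vanishes on compact operators and satisfies $\|ZY\|_*\le\|Z\|\,\|Y\|_*$ and $\|Y(t)\|_*=\|Y\|_*$. By (A1), $\|B\|_*=\|b\|_{L^2}$ for interior $B$.

Say that $Y$ *has symbol* $\psi\in L^2(\Sigma)$ if there are interior operators $B_j$ with $\|Y-B_j\|_*\to0$ and $b_j\to\psi$ in $L^2$. In that case $\|Y\|_*=\|\psi\|_{L^2}$. Symbols have three properties.

- The identity has symbol $1$. Indeed, $\|1-\chi\|_*^2\le1-\overline{\chi^2}$ for $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$.
- If $Y$ has symbol $\psi$, then $Y(t)$ has symbol $\psi\circ\Phi^t$. To see this, choose the $B_j$ microsupported in $\Sigma_t$ and apply (b).
- If $Y$ has symbol $\psi$, then $\mathbb AY$ has symbol $a\psi$. Since $|\partial A|=0$, there are smooth $\chi,\tilde\chi$ with $|I_A-\chi|\le\tilde\chi$ and $\tilde\chi$ arbitrarily small in $L^2$. Then $\|(\mathbb A-\chi)B_j\|_*\le\|\tilde\chi\, b_j\|_{L^2}$.

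By induction, $Y=\mathbb A(t_1)\cdots\mathbb A(t_r)$ has symbol $\psi=\prod_ia\circ\Phi^{t_i}$. For every integer $J\ge1$,

$$|Y_{kk}-\bar\psi|\le\Big\|\Big(\frac1J\sum_{j=1}^JY(j)-\bar\psi\Big)\phi_k\Big\| .$$

The seminorm of the operator on the right is $\|J^{-1}\sum_j\psi\circ\Phi^j-\bar\psi\|_{L^2}$. This tends to zero as $J\to\infty$, because (H1) makes $\Phi^1$ ergodic. Hence

$$\varrho(p)^{-1}\sum_{p<p_k\le p+1}|Y_{kk}-\bar\psi|\to0 .\tag{A2}$$

*Step 3: the good set.* Consider

$$Y=\mathbb A\,g_1(K-p_k)\,\mathbb A\cdots g_r(K-p_k)\,\mathbb A .$$

For $g_i(\omega)=e^{it_i\omega}$ we have $Y\phi_k=\mathbb A\,\mathbb A(t_1)\cdots\mathbb A(t_1+\dots+t_r)\phi_k$, and the average of the corresponding symbol is $\langle1,y1\rangle$. Integrate (A2) against the Fourier transforms of Schwartz functions $g_i$. By dominated convergence, $|Y_{kk}-\langle1,y1\rangle|$ tends to zero on average over unit windows.

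Take the $g_i$ from a countable dense subset of $C_0(\mathbb R)$, and enumerate the resulting errors as $\epsilon_{k,j}$. Put $\epsilon_k=\sum_j2^{-j}\min(1,\epsilon_{k,j})$. Its average over the window $(p,p+1]$, with $p$ an integer, tends to zero. Declare $k$ good if $\epsilon_k$ is at most the square root of this average. By Markov's inequality, only $o(\varrho(p))$ levels of the window are not good.

Along $\mathcal G$, the first limit in (2) now holds for all products of $\mathbb A$ and factors $g(K-p_k)$ with $g\in C_0(\mathbb R)$.

*Step 4: off-diagonal entries and general profiles.* Let $Y$ be such a product. Apply Step 3 to $Y^*g(K-p_k)Y$ and to $Y^*Y$. It shows that $\sum_l|Y_{lk}|^2\delta_{p_l-p_k}$ converges weakly, with its total mass, to the spectral measure of $y1$ for $L$.

By (H1), the only possible atom of the limit is at zero, with mass $|\langle1,y1\rangle|^2=\lim|Y_{kk}|^2$. After removing the term $l=k$, the measures thus converge to a finite measure without atoms. Their largest atom must tend to zero, which is the second limit in (2).

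The same weak convergence shows that, if $Z$ has profile $g$ and $\tilde g\in C_0(\mathbb R)$, then

$$\big\|(Z-\tilde g(K-p_k))Y\phi_k\big\|\to\|(g-\tilde g)(L)\,y1\| .$$

Here we use that the discontinuities of $g$ are not atoms of the limiting measure. The right-hand side can be made arbitrarily small by the choice of $\tilde g$. In a general product we can therefore replace the diagonal factors one at a time, from right to left, with arbitrarily small errors in both $Y\phi_k$ and $y1$. This proves (2). ∎
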